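# The Optimal Weighted Average Is Optimal with Few Machines and with Many, but Not in Between

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal weighted average (OWA) merges $m$ locally trained linear models by minimizing the loss over their span. We ask how good a model this span contains. For ridge logistic regression in arbitrary dimension, with $n$ points per machine, the worst-case excess risk of optimally tuned OWA is of order
$$(mn)^{-1/2}+\min\{n^{-2/3},\,m^{-1}\}.$$
More generally, if the pooled problem has effective dimension $D$, then OWA is minimax optimal exactly when $m\lesssim\sqrt D$ or $m\gtrsim D$. For a fixed dataset size, adding machines therefore first hurts and then helps. The bounds match up to constants. The lower bound holds for correctly specified models, and for all weights and all local regularization strengths simultaneously.

## 1. INTRODUCTION

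A simple way to learn from a partitioned dataset is to train one model on each machine and merge the results. Averaging the models reduces their variance but leaves their common bias in place. OWA (Anonymous, n.d.; Izbicki and Shelton, 2019) was designed to remove this bias. It uses a second optimization to select the best linear combination of the local models.

This changes the object to be studied. The quality of an average is governed by the mean and variance of a local model, whereas the quality of OWA is governed by a random subspace. How close does that subspace come to the true parameter? At both extremes, nothing is lost. With one machine the span contains the pooled estimator, and with one point per machine it contains the pooled estimator again, by the representer theorem.

We determine what happens between these extremes for logistic regression, the model on which OWA has been tested. The span can be useful in two ways. When the local bias is small, it contains a good *average*. When there are many machines, it acts as a *sketch* of the covariates and approximates every bounded parameter. We show that in the worst case the span is no better than the better of these two mechanisms. There is a polynomially wide range of $m$ in which both fall short.

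Section 2 states the results, and Section 3 compares them with earlier work. Section 4 proves the upper bound. Section 5 constructs a problem on which the whole span fails.

## 2. THE RATE OF OWA

### 2.1. Problem Setting

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ and $z=yx$. Write $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$. Define
$$L(\theta)=\mathbb E\,\ell(z^{\mathsf T}\theta),\qquad \Sigma=\mathbb E\,xx^{\mathsf T},\qquad \mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}.$$
Fix $\gamma\in(0,1]$. The class $\mathcal P_\gamma$ consists of the distributions, in any dimension, for which

- $\|x\|\le1$;
- $L$ has a minimizer $\theta^*$ with $\|\theta^*\|\le1$;
- $\mathcal N(\lambda)\le2\lambda^{-\gamma}$ for all $\lambda>0$.

The last condition is automatic when $\gamma=1$. The excess risk is $\mathcal E(\theta)=L(\theta)-L(\theta^*)$. A distribution is *correctly specified* if $\Pr[y=1\mid x]=\sigma(x^{\mathsf T}\theta^*)$. Our upper bound does not assume this.

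A dataset $Z$ of $N=mn$ i.i.d. points is split into parts $Z_1,\dots,Z_m$ of size $n$. Machine $i$ computes $\hat\theta_i=\hat\theta_i(\lambda_i)$, where
$$\hat\theta_i(\lambda)=\arg\min_\theta\ \frac1n\sum_{z\in Z_i}\ell(z^{\mathsf T}\theta)+\frac\lambda2\|\theta\|^2 .$$
With $\hat\Theta=\operatorname{span}\{\hat\theta_1,\dots,\hat\theta_m\}$, the full-data OWA estimator is
$$\hat\theta^{owa}=\arg\min_{\theta\in\hat\Theta}\ \frac1N\sum_{z\in Z}\ell(z^{\mathsf T}\theta)+\frac\mu2\|\theta\|^2 .$$

### 2.2. Main Results

Put
$$\epsilon_{opt}=N^{-1/(1+\gamma)},\qquad \epsilon_{ave}=n^{-2/(2+\gamma)},\qquad \epsilon_{sk}=m^{-1/\gamma},$$
$$\rho=\epsilon_{opt}+\min\{\epsilon_{ave},\epsilon_{sk}\}.$$
The term $\epsilon_{opt}$ is the minimax rate when all the data sit on one machine.

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $K,C$, depending only on $\gamma$ and $\delta$, with the following property. Set $\mu=K\rho$. Set every $\lambda_i=\mu$ if $\epsilon_{ave}\le\epsilon_{sk}$, and every $\lambda_i=K$ otherwise. Then for all $m,n\ge1$ and every distribution in $\mathcal P_\gamma$, with probability at least $1-\delta$,*
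$$\mathcal E(\hat\theta^{owa})\le C\rho .$$

**Theorem 2.** *There is $c_\gamma>0$ such that, whenever $m\le c_\gamma n^\gamma$, some correctly specified distribution in $\mathcal P_\gamma$ satisfies, with probability at least $0.9$,*
$$\inf_{\lambda_1,\dots,\lambda_m>0}\ \inf_{\alpha\in\mathbb R^m}\ \mathcal E\Big(\sum_{i=1}^m\alpha_i\hat\theta_i(\lambda_i)\Big)\ \ge\ c_\gamma\min\{\epsilon_{ave},\epsilon_{sk}\}.$$

The infima are inside the probability. Theorem 2 therefore covers local cross-validation, any second-round subsample or penalty, and even tuning by an oracle that knows $\theta^*$.

**Corollary 1.** *For all $m,n\ge1$, and every rule that chooses the $\lambda_i$ and an element $\hat\theta\in\hat\Theta$ from the data, some correctly specified distribution in $\mathcal P_\gamma$ has $\mathcal E(\hat\theta)\ge c\rho$ with probability at least $0.4$. Here $c>0$ depends only on $\gamma$.*

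*Proof.* The Appendix gives the lower bound $c\,\epsilon_{opt}$ for every estimator. If $m>c_\gamma n^\gamma$, then $\epsilon_{sk}\le C\epsilon_{opt}$, so this suffices. Otherwise take the larger of this bound and that of Theorem 2. □

Let $D=N^{\gamma/(1+\gamma)}$, the worst-case order of the effective dimension $\mathcal N(\epsilon_{opt})$. The price of using OWA is
$$\frac{\rho}{\epsilon_{opt}}=1+\min\Big\{\Big(\frac{m^2}{D}\Big)^{1/(2+\gamma)},\ \Big(\frac Dm\Big)^{1/\gamma}\Big\}.$$
It diverges exactly when $\sqrt D\ll m\ll D$. With no spectral assumption ($\gamma=1$), the rates are as follows.

| Number of machines | Worst-case excess risk |
|---|---|
| $m\le N^{1/4}$ | $N^{-1/2}$ |
| $N^{1/4}\le m\le N^{2/5}$ | $(m/N)^{2/3}$ |
| $N^{2/5}\le m\le N^{1/2}$ | $1/m$ |
| $m\ge N^{1/2}$ | $N^{-1/2}$ |

## 3. RELATED WORK

We first discuss estimators that resemble OWA, and then existing bounds.

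### 3.1. Alternative estimators

Zhang et al. (2012) bound the mean squared error of averaging by $O(N^{-1}+n^{-2})$, with constants that depend on dimension and curvature. Rosenblatt and Nadler (2016) compute its second-order error and its loss in high dimension. Dobriban and Sheng (2020) find the optimal weights for local ridge regressions in a random-effects linear model, under proportional asymptotics. Dereziński and Mahoney (2019) remove the bias of local Newton steps with determinantal weights. Tepavčević et al. (2026) study weighted averaging when the server also holds data.

Learning on a random subspace is well understood for Nyström sampling (Rudi et al., 2015; Della Vecchia et al., 2020) and for explicit sketches (Yang et al., 2017; Lacotte and Pilanci, 2020; El Ahmad et al., 2022). The principle that about $D$ random directions suffice comes from that literature. We show that fitted local models supply such directions, with no logarithmic oversampling.

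### 3.2. Performance bounds

The original analysis of OWA claims the pooled rate in mean squared error (Anonymous, n.d.). Its Lemma 1 bounds the distance to the span by the distance to the nearest local model, which leaves the leading term undivided by $m$. The factor $m$ that appears in its Equation 48 does not follow from its Equation 47. Lu et al. (2024) observe experimentally that OWA degrades as the number of partitions grows. We know of no earlier matching upper and lower bounds for OWA.

Existing lower bounds do not answer our question. Liu and Ihler (2014) assume that the merge does not see the data. The counterexample to averaging of Shamir et al. (2014) is one-dimensional, so there a single nonzero model spans everything.

Our proofs adapt several known ideas. These are quadratic localization for logistic regression (Bach, 2010; Marteau-Ferey et al., 2019), second-order bias expansions (Cordeiro and McCullagh, 1991), the small-ball method (Mendelson, 2015), and decoupling for matrices with independent columns (Vershynin, 2012).

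## 4. ANALYSIS

In this section we prove Theorem 1. The constants $c,C$ are absolute, and $K$ is large. The symbol $o_K(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly over $m$, $n$ and $\mathcal P_\gamma$. We write $\|v\|_A^2=v^{\mathsf T}Av$, and $\hat L_\lambda$ denotes the regularized empirical risk of the sample under discussion.

Let $\theta_\lambda$ minimize $L+\frac\lambda2\|\cdot\|^2$. Then $\|\theta_\lambda\|\le1$ and $\mathcal E(\theta_\lambda)\le\lambda/2$. Since $\ell''\ge1/6$ on $[-1,1]$, it follows that
$$\|\theta_\lambda-\theta^*\|^2_{\Sigma+\lambda I}\le10\lambda. \tag{1}$$
For a local sample $z_1,\dots,z_n$, put $g_j=\ell'(z_j^{\mathsf T}\theta_\lambda)z_j+\lambda\theta_\lambda$ and $\bar g=\frac1n\sum_jg_j$. Each $g_j$ is the centered version of $\ell'(z_j^{\mathsf T}\theta_\lambda)z_j$. Hence $\|g_j\|\le2$ and $\mathbb Eg_jg_j^{\mathsf T}\preceq\Sigma$.

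### 4.1. The Regularity Condition

**The Regularity Condition.** *Let $A=\Sigma+\lambda I$. A sample with second-moment matrix $\hat\Sigma$ is $\lambda$-regular if $\frac12A\preceq\hat\Sigma+\lambda I\preceq\frac32A$.*

We verify this condition with Theorem 7.3.1 of Tropp (2015). Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le\epsilon$ and $\sum_j\mathbb EX_j^2\preceq V$. That theorem gives, for $t\ge\|V\|^{1/2}+\epsilon/3$,
$$\Pr\Big[\Big\|\sum_jX_j\Big\|\ge t\Big]\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\epsilon t/3}\Big).$$
For a sample of size $k\ge16/\lambda$, take $X_j=k^{-1}A^{-1/2}(x_jx_j^{\mathsf T}-\Sigma)A^{-1/2}$ and $\epsilon=1/(k\lambda)$. Take $V=\epsilon(\Sigma A^{-1}+ee^{\mathsf T})$ for any unit vector $e$. Regularity then fails with probability at most $8(1+1/\lambda)e^{-k\lambda/18}$. This is $o_K(1)$ whenever $\lambda\ge Kk^{-a}$ for a fixed $a<1$.

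**Lemma 1.** *Suppose a sample is $\lambda$-regular and $|x^{\mathsf T}\theta_0|\le2$ at all its points. Suppose also that, for some $b\ge1$,*
$$\|\nabla\hat L_\lambda(\theta_0)\|_{A^{-1}}\le b\sqrt\lambda,\qquad \hat L_\lambda(\theta)\le\hat L_\lambda(\theta_0)+b\lambda .$$
*Then $\|\theta-\theta_0\|_A\le Cb^3\sqrt\lambda$.*

*Proof.* Write $v=\theta-\theta_0$ and $\|v\|_A=R\sqrt\lambda$. We may assume $R\ge1$. For $|t|\le2$,
$$\ell(t+s)-\ell(t)-\ell'(t)s\ge cs^2/\max\{1,|s|\}.$$
This follows from Taylor's theorem when $|s|\le1$, and then from convexity when $|s|>1$. Hence
$$2bR\lambda\ \ge\ \hat L_\lambda(\theta)-\hat L_\lambda(\theta_0)-\nabla\hat L_\lambda(\theta_0)^{\mathsf T}v\ \ge\ \frac{c\|v\|^2_{\hat\Sigma}}{\max\{1,\|v\|\}}+\frac\lambda2\|v\|^2 .$$
If $\|v\|\ge R^{2/3}$, the right side is at least $\lambda R^{4/3}/2$. Otherwise it is at least $c\lambda R^{4/3}$ by regularity. In both cases $R\le Cb^3$. □

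### 4.2. Analyzing the second round

**Lemma 2.** *Let $\mu\ge K\epsilon_{opt}$ and $A=\Sigma+\mu I$. With probability $1-o_K(1)$, the following holds for all subspaces at once. If a subspace contains a vector $w$ with $\|w-\theta^*\|_A\le b\sqrt\mu$, then the minimizer of the pooled objective $\hat L_\mu$ over it has excess risk at most $C(b)\mu$.*

*Proof.* We have $\mathbb E\|\nabla\hat L_0(\theta^*)\|_{A^{-1}}^2\le\mathcal N(\mu)/N\le2\mu/K$. So with probability $1-o_K(1)$, the pooled sample is $\mu$-regular and $\|\nabla\hat L_\mu(\theta^*)\|_{A^{-1}}\le2\sqrt\mu$. On this event, smoothness gives
$$\hat L_\mu(w)\le\hat L_\mu(\theta^*)+(2b+b^2)\mu .$$
The minimizer over the subspace satisfies the same inequality. Apply Lemma 1 with $\theta_0=\theta^*$, and use $\mathcal E(\theta)\le\|\theta-\theta^*\|_\Sigma^2/8$. □

It remains to find one good vector in the span.

### 4.3. Analyzing the span as an average

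A local model can be far from $\theta_\lambda$ in Euclidean norm. We therefore localize around its linear approximation, and we average only the machines on which that approximation is accurate.

**Lemma 3.** *Let every $\lambda_i=\lambda\ge K\max\{\epsilon_{opt},\epsilon_{ave}\}$, and let $A=\Sigma+\lambda I$. With probability $1-o_K(1)$, some $w\in\hat\Theta$ satisfies $\|w-\theta^*\|_A\le C\sqrt\lambda$.*

*Proof.* Abbreviate $\mathcal N=\mathcal N(\lambda)$. The assumption on $\lambda$ gives
$$\frac{\mathcal N}{\lambda n^2}+\frac{\mathcal N}{N}+\frac1n\le\frac{5\lambda}K. \tag{2}$$
Let $H=\nabla^2L(\theta_\lambda)+\lambda I$, so that $A/6\preceq H\preceq A$. On one machine, define
$$u=-H^{-1}\bar g,\qquad\zeta_j=H^{-1/2}z_j,\qquad\eta_j=H^{-1/2}g_j .$$
Both $\zeta_j$ and $\eta_j$ have norm at most $2/\sqrt\lambda$. Their second-moment matrices have norm at most $6$ and trace at most $6\mathcal N$.

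Consider $s_j=z_j^{\mathsf T}u=-\sum_k\zeta_j^{\mathsf T}\eta_k/n$. Each summand is bounded by $2\|\zeta_j\|/(n\sqrt\lambda)$. Given $z_j$, the summands with $k\ne j$ are independent and centered, with total variance at most $6\|\zeta_j\|^2/n$. Since $\lambda n\ge K$, Bernstein's inequality and expansion of the fourth moment give
$$\Pr[|s_j|>1]\le2e^{-c\lambda n},\qquad\mathbb Es_j^4\le\frac{C\,\mathbb E\|\zeta_j\|^4}{n^2}\le\frac{C\mathcal N}{\lambda n^2}. \tag{3}$$

Let $B_j$ be the centered version of $\ell''(z_j^{\mathsf T}\theta_\lambda)\zeta_j\zeta_j^{\mathsf T}$. Then $\|B_j\|\le1/\lambda$ and $\mathbb EB_j^2\preceq6I/\lambda$. By Taylor's theorem,
$$H^{-1/2}\nabla\hat L_\lambda(\theta_\lambda+u)=-\frac1{n^2}\sum_{j,k}B_j\eta_k+\frac1n\sum_jq_j\zeta_j,\qquad|q_j|\le s_j^2. \tag{4}$$
In the double sum, the off-diagonal terms are orthogonal in $L^2$ unless they share an unordered pair of indices. The mean square of the first term of (4) is therefore at most
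$$C\Big(\frac{\mathbb E\|B_1\eta_2\|^2}{n^2}+\frac{\|\mathbb EB_1\eta_1\|^2}{n^2}+\frac{\mathbb E\|B_1\eta_1\|^2}{n^3}\Big)\le\frac{C\mathcal N}{\lambda n^2}.$$
Here we used $\|\mathbb EB_1\eta_1\|^2\le\|\mathbb EB_1^2\|\,\mathbb E\|\eta_1\|^2$. On a regular sample, the second term of (4) has squared norm at most $\frac9n\sum_js_j^4$.

Call a machine *good* if its sample is $\lambda$-regular, $\max_j|s_j|\le1$, and (4) has norm at most $\sqrt\lambda$. By (2), (3) and Markov's inequality, a machine is good with probability $1-o_K(1)$. On a good machine $i$, Lemma 1 gives
$$\|\hat\theta_i-\theta_\lambda-u_i\|_A\le C\sqrt\lambda. \tag{5}$$

The second-moment matrix of $H^{1/2}u$ has norm at most $6/n$ and trace at most $6\mathcal N/n$. Conditioning on being good at most doubles these bounds. In particular, $\|\mathbb E[u\mid\text{good}]\|_H^2\le12/n$.

With probability $1-o_K(1)$, at least half of the machines are good. Given such a set of good machines, their $u_i$ are independent. Their average $\bar u$ thus satisfies
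$$\mathbb E\|\bar u\|_H^2\le C(1/n+\mathcal N/N)\le C\lambda/K .$$
Let $w$ be the average of the good models. The claim follows from (1), (5) and Markov's inequality. □

### 4.4. Analyzing the span as a sketch

**Lemma 4.** *Let every $\lambda_i=K$, and let $\mu\ge K\max\{\epsilon_{opt},\epsilon_{sk}\}$. With probability $1-o_K(1)$, every $v\perp\hat\Theta$ satisfies $\|v\|_\Sigma^2\le\mu\|v\|^2$.*

*Proof.* The claim is trivial if $\mu\ge1$, so assume $\mu<1$. Write $\lambda=K$. By stationarity,
$$U_i:=\sqrt n\,\lambda\hat\theta_i=n^{-1/2}\sum_{z\in Z_i}\sigma(-z^{\mathsf T}\hat\theta_i)\,z .$$
Define $U_i^0$ by replacing $\hat\theta_i$ with $\theta_\lambda$ on the right. Its second-moment matrix is
$$M=M_0+(n-1)\lambda^2\theta_\lambda\theta_\lambda^{\mathsf T},\qquad M_0=\mathbb E\,\sigma(-z^{\mathsf T}\theta_\lambda)^2zz^{\mathsf T}.$$
Since $\Sigma/16\preceq M_0\preceq\Sigma$, we have $\Sigma\preceq16M$ and
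$$\operatorname{tr}M(M+\mu I)^{-1}\le\mathcal N(\mu)+1\le3\mu^{-\gamma}.$$
Strong convexity gives $\|\hat\theta_i-\theta_\lambda\|\le\|\bar g\|/K$. Also $\sigma'\le1/4$ and $\mathbb E[\|\bar g\|^2\mid z_1]\le4/n$. Therefore
$$\mathbb E\big(v^{\mathsf T}(U_i-U_i^0)\big)^2\le\frac n{16K^2}\,\mathbb E\big[(v^{\mathsf T}z_1)^2\|\bar g\|^2\big]\le\frac{4\|v\|_M^2}{K^2}. \tag{6}$$

Form $k=\min\{m,\lfloor D\rfloor\}$ disjoint groups of $q=\lfloor m/k\rfloor$ machines. Then $qn\mu\ge1$ and $\mu^{-\gamma}\le2kK^{-\gamma}$. With independent random signs $\varepsilon_i$, put
$$W_l=q^{-1/2}\sum_{i\in\text{group }l}\varepsilon_iU_i\ \in\hat\Theta .$$
Define $W_l^0$ likewise from the $U_i^0$. It has second-moment matrix $M$, and (6) also holds for $W_l-W_l^0$.

Any vector that violates the claim can be rescaled to lie in
$$T=\{v:\|v\|_M=1,\ \mu\|v\|^2\le16\}.$$
Fix $v\in T$ and let $\xi=\sigma(-z^{\mathsf T}\theta_\lambda)v^{\mathsf T}z$. Then $\operatorname{Var}\xi+n(\mathbb E\xi)^2=1$ and $\xi^2\le16qn$. Both terms of
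$$v^{\mathsf T}W_l^0=(qn)^{-1/2}\sum_{i,j}\varepsilon_i(\xi_{ij}-\mathbb E\xi)+\sqrt{n/q}\ \mathbb E\xi\sum_i\varepsilon_i$$
therefore have fourth moment at most $C$, while their sum has second moment $1$. Let $\psi(t)=\min\{|t|,1\}$. The Paley–Zygmund inequality gives $\mathbb E\psi(v^{\mathsf T}W_l^0)\ge c$. By (6), $\mathbb E\psi(v^{\mathsf T}W_l)\ge c/2$ for large $K$.

On $T$ we have $\|v\|^2_{M+\mu I}\le17$, and (6) gives $\mathbb EW_lW_l^{\mathsf T}\preceq CM$. Symmetrization, contraction and Cauchy–Schwarz now yield
$$\mathbb E\sup_{v\in T}\Big|\frac1k\sum_l\psi(v^{\mathsf T}W_l)-\mathbb E\psi(v^{\mathsf T}W_1)\Big|\le C\sqrt{\frac{\operatorname{tr}M(M+\mu I)^{-1}}k}\le CK^{-\gamma/2}.$$
If some $v\in T$ is orthogonal to $\hat\Theta$, the supremum is at least $c/2$. Markov's inequality finishes the proof. □

*Proof of Theorem 1.* If $\epsilon_{ave}\le\epsilon_{sk}$, combine Lemmas 2 and 3. Otherwise let $w$ be the orthogonal projection of $\theta^*$ onto $\hat\Theta$. Lemma 4 gives $\|w-\theta^*\|_{\Sigma+\mu I}^2\le2\mu$, so Lemma 2 applies again. Finally, choose $K$ so that the total failure probability is at most $\delta$. □

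## 5. A HARD SYNTHETIC PROBLEM

We now prove Theorem 2 using two blocks of features. The *test block* contains a direction that correlates with $\theta^*$ but is nearly orthogonal to every local regularization path. A linear combination can match $\theta^*$ in this direction only by using large weights. The *noise block* makes large weights expensive.

### 5.1. The distribution

For a small constant $c_*=c_*(\gamma)$, put
$$p=c_*\min\{\epsilon_{ave},\epsilon_{sk}\},\qquad\nu=np,\qquad\kappa=n^{\gamma/(2+\gamma)},$$
$$\tau=\sqrt{\nu/\kappa},\qquad r=\lfloor\nu\kappa/9\rfloor,\qquad d_0=\lfloor p^{-\gamma}/2\rfloor .$$
We choose $c_*$ first and $c_\gamma$ afterwards. The hypothesis $1\le m\le c_\gamma n^\gamma$ then makes $n$ and $\nu$ as large as we wish. All other constants are absolute. We will use
$$\nu\le c_*\kappa,\qquad\kappa^3\le n,\qquad\sqrt r\le\tau\kappa,\qquad\frac{\kappa^2}4\le d_0\le\frac n{2\nu},\qquad\frac m{d_0}\le4c_*^\gamma .$$

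There is one intercept coordinate $e_0$, along with $7r$ test coordinates and $d_0$ noise coordinates. Each test coordinate $j$ has a frequency $w_j$ and a sign $a_j$. For each pair $(w,a)\in\{1,2,3\}\times\{\pm1\}$ there are $r$ coordinates. The remaining $r$ have $a_j=0$ and frequencies $1+2l/r$ for $l=1,\dots,r$.

The covariate is drawn as follows.

- With probability $1/2$, $x=\sqrt p\,\xi\,\mathbf 1\{\|\xi\|^2\le2d_0\}$, where $\xi$ is standard Gaussian on the noise block.
- For each test coordinate $j$, $x=e_0/2+\tau ue_j$, where $u=1$ has probability $2\kappa w_j/(3n)$ and $u=-1/2$ has probability $4\kappa w_j/(3n)$.
- Otherwise $x=e_0/2$.

The second case has total probability at most $42r\kappa/n\le5c_*$, so the third has probability at least $1/4$. The labels follow the logistic model with
$$\theta^*=\frac{e_0}2+\frac1{\tau\kappa}\sum_ja_je_j .$$
Then $\|x\|\le1$ and $\|\theta^*\|^2\le1/4+6/9<1$.

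The matrix $\Sigma$ is diagonal. Its entries are $1/8$ for the intercept, $pw_j$ on the test block, and a number in $[p/4,p/2]$ on the noise block. Since $rp^\gamma\le c_*/9$,
$$\lambda^\gamma\mathcal N(\lambda)\le\sum_j\Sigma_{jj}^\gamma\le1+21rp^\gamma+d_0p^\gamma\le2 .$$
So the distribution lies in $\mathcal P_\gamma$. Since $\Sigma\succeq pI/4$, Taylor's theorem and convexity give
$$\mathcal E(\theta)\ge cp\min\{1,\|\theta-\theta^*\|^2\}. \tag{7}$$

Let $\beta=1/4$, $h=\sigma'(\beta)$ and $\chi=\sigma''(\beta)/(4h^2)\neq0$. We reparametrize and rescale the local models, which does not change their span:
$$s=\frac{hp}{hp+\lambda}\in(0,1),\qquad F_i(s)=\frac{\hat\theta_i(\lambda)}s .$$

### 5.2. A direction that every local model misses

Let $q(1)=q(3)=1$ and $q(2)=-2$. Define $v$, supported on the test block, by
$$\sqrt r\,v_j=\begin{cases}a_jq(w_j)/(2w_j),&a_j\ne0,\\[2pt] 4(1-|w_j-2|)/(\chi w_j^2),&a_j=0.\end{cases}$$
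Then
$$\|v\|\le C,\qquad v^{\mathsf T}\theta^*=\frac{\sqrt r}{3\tau\kappa}\ge\frac1{10}. \tag{8}$$

**Lemma 5.** *For each machine there is a random variable $Y_i$ with $\mathbb EY_i^2\le C/\nu$ such that, with probability at least $1-Cne^{-c\kappa}$,*
$$\sup_{0<s<1}|v^{\mathsf T}F_i(s)|\le Y_i .$$

*Proof.* Fix a machine and let $\bar y=(1+y)/2$. Let $\sum^{(j)}$ denote the sum over its points with $x_j\neq0$. For each test coordinate, define
$$S_j=\frac1\kappa\sum\nolimits^{(j)}u(\bar y-\sigma(\beta)),\qquad T_j=\frac1\kappa\sum\nolimits^{(j)}u^2-w_j,\qquad U_j=\frac1\kappa\sum\nolimits^{(j)}u,$$
and put $\Delta_j=|S_j|+|T_j|+|U_j|$. On these points $\mathbb E[\bar y\mid x]=\sigma(\beta+ua_j/\kappa)$. Hence $\mathbb ET_j=\mathbb EU_j=0$ and, with errors $O(\kappa^{-2})$,
$$\mathbb ES_j=\frac{hw_ja_j}\kappa,\qquad\mathbb ES_j^2=\frac{hw_j}\kappa,\qquad\mathbb ES_jT_j=0. \tag{9}$$
Bernstein's inequality gives $\mathbb E\Delta_j^8\le C\kappa^{-4}$. It also shows that two events hold with probability at least $1-Cne^{-c\kappa}$. First, every $\Delta_j$ is below a small absolute constant. Second, the point $e_0/2$ occurs at least $n/20$ times with each label. Steps 1 and 2 assume both events.

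*Step 1: localization.* Write $b=e_0^{\mathsf T}\hat\theta_i(\lambda)/2$, $t_j=\tau e_j^{\mathsf T}\hat\theta_i(\lambda)$ and $\delta_0=\sigma(b)-\sigma(\beta)$. The minimal objective is at most $\log2$, and $\ell(b)+\ell(-b)\ge|b|$. Thus $|b|\le14$.

Stationarity in coordinate $j$ reads
$$\frac1\kappa\sum\nolimits^{(j)}u\big[\sigma(b+ut_j)-\sigma(b)\big]+h\frac{1-s}s\,t_j=S_j-\delta_0U_j. \tag{10}$$
As a function of $t_j$, the left side is increasing, vanishes at $0$, and has slope at least $c/s$ on $[-1,1]$. So $|t_j|\le Cs\Delta_j$.

Let $n_0\ge n/10$ be the number of points with an intercept. Stationarity in that coordinate reads
$$\frac{n_0}n\delta_0=\frac1n\sum\nolimits^{(0)}(\bar y-\sigma(\beta))-\frac1n\sum_j\sum\nolimits^{(j)}\big[\sigma(b+ut_j)-\sigma(b)\big]-4\lambda b .$$
Each inner sum equals $\sigma'(b)\kappa U_jt_j+O(\kappa t_j^2)=O(\kappa\Delta_j^2)$. Moreover $s\lambda\le p\le1/\kappa$. Hence $s|b-\beta|\le C\Xi$, where
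$$\Xi=\frac1\kappa+\Big|\frac1n\sum\nolimits^{(0)}(\bar y-\sigma(\beta))\Big|+\frac\kappa n\sum_j\Delta_j^2 .$$
This variable does not depend on $s$, and $\|\Xi\|_{L^4}\le C(\kappa^{-1}+n^{-1/2}+r/n)\le C/\kappa$.

*Step 2: expansion.* Drop the index $j$. Put $f=ht/s$, so that $|f|\le C\Delta$, and let
$$\phi(w)=\frac1{1-s+sw}.$$
Both values of $u$ satisfy $u^3=(u^2+u)/2$. Expanding (10) therefore gives
$$f/\phi+sTf+\chi s^2wf^2=S-\delta_0U+O(\Xi\Delta+\Delta^3).$$
In particular, $sf=s\phi S+O(\Xi\Delta+\Delta^2)$. Substitute this into the two quadratic terms, and use $\phi'=-s\phi^2$ and $\phi''=2s^2\phi^3$. Uniformly in $s$,
$$f=\underbrace{\phi S+\phi'ST-\tfrac12\chi w\phi''S^2}_{Q}-\delta_0\phi U+O(\Xi\Delta+\Delta^3).$$
Since $h\,v^{\mathsf T}F_i(s)=\tau^{-1}\sum_jv_jf_j$ and $|\delta_0|\le1$, we may take
$$Y_i=C\Big(\sup_s|G_1(s)|+\sup_s|G_2(s)|+R\Big),$$
where
$$G_1=\frac1\tau\sum_jv_jQ_j,\qquad G_2=\frac1\tau\sum_jv_j\phi(w_j)U_j,\qquad R=\frac1{\tau\sqrt r}\sum_j(\Xi\Delta_j+\Delta_j^3).$$
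These variables are defined for every sample, and we bound their unconditional moments. To begin, $\|R\|_{L^2}\le C\sqrt r\,\tau^{-1}\kappa^{-3/2}\le C\kappa^{-1/2}$.

*Step 3: the means.* Clearly $\mathbb EG_2=0$. In $\mathbb EG_1$, the leading $S^2$ contributions from $a_j=1$ and $a_j=-1$ cancel. By (9),
$$\mathbb EG_1=\frac{h\sqrt r}{\tau\kappa}\Big[\phi(1)-2\phi(2)+\phi(3)-\frac2r\sum_{j:a_j=0}(1-|w_j-2|)\,\phi''(w_j)+O(1/\kappa)\Big].$$
The sum, with its factor $2/r$, is a Riemann sum for
$$\int_1^3(1-|w-2|)\,\phi''(w)\,dw=\phi(1)-2\phi(2)+\phi(3).$$
Thus, along $v$, the bias on the null coordinates cancels the signal on the others, at every regularization strength. We obtain $\sup_s|\mathbb EG_1|\le C(1/r+1/\kappa)\le C/\kappa$.

*Step 4: the fluctuations.* Let $G$ be $G_1$, $G_2$, or the derivative of either in $s$. The function $\phi$ and the derivatives of it that occur are bounded on $(s,w)\in[0,1]\times[1,3]$. So deleting a point with $x_j\ne0$ changes $G$ by at most $C(1+\Delta_j)/(\tau\kappa\sqrt r)$. There are at most $C\kappa(1+\Delta_j)$ such points, and points outside the test block have no effect. The Efron–Stein inequality gives
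$$\operatorname{Var}G\le\frac C{\tau^2\kappa r}\sum_j\mathbb E(1+\Delta_j)^3\le\frac C\nu .$$
Now apply $\sup_s|g(s)|\le|g(0)|+\int_0^1|g'|$ to the centered versions of $G_1$ and $G_2$. Since $\nu\le\kappa$, we conclude that $\mathbb EY_i^2\le C/\nu$. □

### 5.3. Large weights are expensive

Let $\Pi_0$ be the projection onto the noise block.

**Lemma 6.** *With probability at least $0.95$, for all $s_1,\dots,s_m\in(0,1)$ and all $\alpha\in\mathbb R^m$,*
$$\Big\|\Pi_0\sum_i\alpha_iF_i(s_i)\Big\|^2\ge\frac{c\,d_0}\nu\|\alpha\|^2 .$$

*Proof.* The truncation of $\xi$ changes the dataset with probability at most $Ne^{-cd_0}$, which is negligible. We may therefore use untruncated Gaussians, and we absorb the labels into them. The local objective separates, so $\Gamma(\lambda)=\Pi_0\hat\theta_i(\lambda)$ minimizes $J+\frac\lambda2\|\cdot\|^2$, where
$$J(\theta)=\frac1n\sum_{j=1}^{n'}\ell(\sqrt p\,\xi_j^{\mathsf T}\theta)$$
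and $n'$ is the number of noise points on the machine.

*Step 1: one path.* The singular values of a $k\times d_0$ standard Gaussian matrix with $k\ge d_0$ lie in $\sqrt k\pm(\sqrt{d_0}+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Fix $\eta\le0.04$ so that an $n$-element set has at most $e^{n/64}$ subsets of size at most $\eta n$. Take $t=\sqrt n/4$ and a union bound over these subsets. Together with binomial and chi-square tail bounds, this shows that with probability at least $1-Ce^{-cd_0}$:

- $n'\ge0.4n$ and $\sum_j\xi_j\xi_j^{\mathsf T}\preceq4nI$;
- this sum remains $\succeq nI/16$ after deleting any set of at most $\eta n$ terms;
- $nd_0/5\le\|\sum_j\xi_j\|^2\le2nd_0$.

Condition on these events for all machines, at negligible cost in probability. The machines remain independent, and the law of each sample remains rotation invariant.

We have $\nabla^2J\preceq pI$ everywhere. On the ball $\|\theta\|^2\le\eta/(4p)$, at most $\eta n$ margins exceed $1$ in absolute value, so $\nabla^2J\succeq pI/100$ there. Also
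$$\|\nabla J(0)\|^2/p^2\asymp d_0/\nu\le1/(p\nu).$$
For large $\nu$, it follows that $J>J(0)$ on the boundary of the ball. Hence $\Gamma(\lambda)$ lies inside the ball for all $\lambda\ge0$. Smoothness gives $\|\Gamma(\lambda)\|\ge\|\nabla J(0)\|/(p+\lambda)$, and so
$$\|\Pi_0F_i(s)\|^2\ge\|\nabla J(0)\|^2/p^2\ge cd_0/\nu. \tag{11}$$

Let $\omega_i=\Gamma/\|\Gamma\|$. Implicit differentiation gives
$$\frac{d\omega_i}{d\lambda}=-(I-\omega_i\omega_i^{\mathsf T})\Big[(\nabla^2J(\Gamma)+\lambda I)^{-1}-\frac I{p+\lambda}\Big]\omega_i .$$
The norm of this vector is at most $100p/(p+\lambda)^2$, while $|d\lambda/ds|\le(p+\lambda)^2/(hp)$. Therefore $\|d\omega_i/ds\|\le C$ on $(0,1]$.

*Step 2: all paths together.* Regard $\omega_i$ as a function of $s$. For $t<1$, let $X(t)$ be the matrix with columns $-\omega_i'(t)$, and let $X(1)$ have columns $\omega_i(1)$. Let $\pi$ be Lebesgue measure on $(0,1)$ plus a unit mass at $1$. Then
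$$\omega_i(s_i)=\int\mathbf 1\{t\ge s_i\}X_i(t)\,\pi(dt).$$
Multiplying by diagonal zero-one matrices does not increase operator norms. So, for every choice of the $s_i$, the Gram matrix $\Omega$ of the unit vectors $\omega_i(s_i)$ satisfies
$$\|\Omega-I\|\le\iint\big\|\operatorname{offdiag}\big(X(t)^{\mathsf T}X(t')\big)\big\|\,\pi(dt)\,\pi(dt'). \tag{12}$$

The columns of $X(t)$ are independent, rotation invariant and of norm at most $C$. For fixed unit vectors $a,a'$, the variable $a^{\mathsf T}X(t)a'$ is therefore sub-Gaussian with variance proxy $C/d_0$. A union bound over $1/4$-nets gives, for any fixed orthogonal projection $\Pi$,
$$\mathbb E\|\Pi X(t)\|\le C\sqrt{(\operatorname{rank}\Pi+m)/d_0}. \tag{13}$$

The off-diagonal part of a matrix is four times the average of its blocks $B\times B^c$, padded with zeros, over all $B\subseteq\{1,\dots,m\}$. For fixed $B$, the column submatrices $X_B(t)$ and $X_{B^c}(t')$ are independent. Condition on the second, and apply (13) to the first with $\Pi$ the projection onto the range of the second. Then apply (13) to the second with $\Pi=I$. This gives
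$$\mathbb E\|X_B(t)^{\mathsf T}X_{B^c}(t')\|\le C\sqrt{m/d_0}.$$

For small $c_*$, Markov's inequality now bounds the right side of (12) by $1/2$ with probability at least $0.97$. On that event $\Omega\succeq I/2$ for all $s_1,\dots,s_m$. Together with (11), this proves the lemma. □

### 5.4. Completing the lower bound

*Proof of Theorem 2.* With probability at least $0.9$, the conclusion of Lemma 6 holds, that of Lemma 5 holds on every machine, and $\sum_iY_i^2\le Cm/\nu$.

On this event, suppose $\theta=\sum_i\alpha_iF_i(s_i)$ satisfies $\|\theta-\theta^*\|\le1$. Since $\Pi_0\theta^*=0$, Lemma 6 gives $\|\alpha\|^2\le C\nu/d_0$. Hence, for small $c_*$,
$$|v^{\mathsf T}\theta|\le\|\alpha\|\Big(\sum_iY_i^2\Big)^{1/2}\le C\sqrt{m/d_0}\le\frac1{20}.$$
By (8), $\|\theta-\theta^*\|\ge c$. So every linear combination, for every choice of regularization strengths, is at least a constant distance from $\theta^*$. Equation (7) completes the proof. □

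## 6. CONCLUSION

We determined the worst-case rate of OWA for ridge logistic regression, for every equal split of the data and every polynomial capacity exponent $\gamma\in(0,1]$. The span contains a rate-optimal average up to about $\sqrt D$ machines, and it becomes a rate-optimal sketch at about $D$ machines. Between these thresholds it can miss the true parameter by a constant distance, so no improvement of the second round can help while its output stays in the span. Splitting the data further, into about $D$ parts, restores the optimal rate.

## References

Anonymous. Optimal distributed learning with two rounds of communication. Manuscript, n.d.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

G. Cordeiro and P. McCullagh. Bias correction in generalized linear models. *JRSS B*, 1991.

A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco. The Nyström method for convex loss functions. arXiv:2006.10016, 2020.

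M. Dereziński and M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

T. El Ahmad, P. Laforgue, and F. d'Alché-Buc. Fast kernel methods for generic Lipschitz losses via p-sparsified sketches. arXiv:2206.03827, 2022.

M. Izbicki and C. Shelton. Distributed learning of non-convex linear models with one round of communication. *ECML PKDD*, 2019.

J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054, 2020.

Q. Liu and A. Ihler. Distributed estimation, information loss and exponential families. *NeurIPS*, 2014.

F. Lu, R. Curtin, E. Raff, F. Ferraro, and J. Holt. Optimizing the optimal weighted average: Efficient distributed sparse classification. arXiv:2406.01753, 2024.

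U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.

A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

P. Tepavčević, D. Jakovetić, and M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.

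Y. Yang, M. Pilanci, and M. Wainwright. Randomized sketches for kernels: Fast and optimal nonparametric regression. *Annals of Statistics*, 2017.

Y. Zhang, M. Wainwright, and J. Duchi. Communication-efficient algorithms for statistical optimization. *NeurIPS*, 2012.

## Appendix: The Pooled Lower Bound

For completeness, we give the standard Assouad argument used in Corollary 1. Let $d=\lceil D\rceil$ and $p=d^{-1/\gamma}$. Draw $x=e_j$ with probability $p$ for each $j\le d$, and $x=0$ otherwise. Let the labels be logistic with $\theta^*\in\{\pm1/(10\sqrt d)\}^d$. All these distributions lie in $\mathcal P_\gamma$.

If two parameters differ in one sign, the laws of the corresponding datasets have Kullback–Leibler divergence at most $Np/(200d)\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. So for any estimator $\hat\theta$, some $\theta^*$ makes the expected number of wrong signs at least $0.475d$.

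The number of wrong signs is then at least $d/10$ with probability at least $0.4$. In that case $\|\hat\theta-\theta^*\|^2\ge10^{-3}$. Since $\Sigma=pI$, inequality (7) applies and gives $\mathcal E(\hat\theta)\ge cp\ge c\,2^{-1/\gamma}\epsilon_{opt}$. □
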